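# COUNTING THE STATIONARY POINTS OF THE UNIMODAL FRANK-WOLFE ALGORITHM UNDER GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The unimodal Frank-Wolfe algorithm of Chen and Mitra searches a non-convex set for a stationary point. This paper asks how many such points there are and how good they are. We answer both questions for the least squares fit of a non-negative unimodal vector to $n$ independent standard Gaussian samples. The number of stationary points is linear in $n$, and almost all of them lower the cost of the zero vector by about $\log n$. For each fixed $1<a<3\sqrt3$, the number that lower it by at least $a\log n$ has exact order $n^{(3a^{1/3}-a)/2}/\sqrt{\log n}$ in probability. The best one lowers it by $3\sqrt3\log n-\frac92\log\log n$ up to a tight error, and the number within any fixed constant of the best is bounded in probability. These estimates give lower bounds on the work of restarted runs, for data-independent starting peaks and a natural tie-breaking rule.

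***Index Terms*—** Unimodal regression, Frank-Wolfe algorithm, local minima, concave majorant, log-correlated field

## 1. INTRODUCTION

A method that looks for a single peak in noisy measurements will also find peaks in the noise. To understand the method, one needs to know how many of these candidates exist and how well they fit. Consider
$$\mathscr P:\quad \underset{\boldsymbol x\in\mathbb R^n}{\text{minimize}}\quad f(\boldsymbol x)=\|\boldsymbol x-\boldsymbol z\|_2^2\qquad\text{subject to}\quad \boldsymbol x\in\mathscr U=\bigcup_{s=1}^n\mathcal U_s,$$
where $\mathcal U_s=\{\boldsymbol x:0\le x_1\le\dots\le x_s\ge\dots\ge x_n\ge0\}$. This is the least squares example of Chen and Mitra [1]. After rescaling, it is also the update of one unimodal factor in their tensor factorization.

Their unimodal Frank-Wolfe (U-FW) algorithm targets stationary points, and one of their experiments keeps the best of 20 random initializations. How many stationary points are there to choose from, and what do restarts buy?

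We study the noise-only model $\boldsymbol z\sim\mathcal N(0,\boldsymbol I_n)$ throughout. The *gain* of $\boldsymbol x$ is $G(\boldsymbol x)=f(\boldsymbol 0)-f(\boldsymbol x)$. The optimal gain $G^*=\max_{\mathscr U}G$ is twice the log-likelihood ratio for detecting a unimodal signal.

**Relation to Prior Work:** The analysis in [1] concerns the dual gap and does not compare stationary points. The global minimizer can be computed in linear time [2], so our question concerns the landscape seen by local methods. Risk bounds for the global minimizer appear in [3–5]. For a constant signal, the best of them give the order $\log n$. For a fixed peak, the mean gain follows from the statistical dimension of the monotone cone [6]. Stationary points of least squares on a sphere have been counted by the Kac-Rice method [7], but we know of no count under a shape constraint.

Our proofs use the Poisson description of concave majorants, due to Groeneboom [8] and to Abramson and Pitman [9]. The barrier and second moment method comes from branching processes [10–12], and has been applied to approximately branching fields, for example in [13]. Here the gain is a non-Gaussian function of the peak with no exact tree structure, so the required decoupling has to be proved.

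**Our Contributions:** Put
$$a_*=3\sqrt3,\qquad \Sigma(a)=\tfrac12\big(3a^{1/3}-a\big),\qquad m_n=a_*\log n-\tfrac92\log\log n .$$
First, we count the stationary points of gain at least $a\log n$, up to constant factors in probability, for every fixed $a\in(1,a_*)$. The count is $n^{\Sigma(a)}/\sqrt{\log n}$ (Theorem 1). Second, we show that $G^*-m_n$ has uniform exponential tails and that the number of near-optimal stationary points is bounded in probability (Theorem 2). Third, we bound from below the work of restarted U-FW when the starting peaks are independent of the data and ties are resolved toward the previous peak. Coming within a constant of the optimum then takes $\Omega(n)$ iterations (Theorem 3).

## 2. STATIONARY POINTS

### 2.1. Review of the Unimodal Frank-Wolfe Algorithm

Let $\widetilde{\mathcal U}_s\supseteq\mathcal U_s$ be the cone of non-negative vectors that are non-decreasing before $s$ and non-increasing after $s$, with $x_s$ otherwise free. An *arm* of the site $s$ is a set $\{s-k,\dots,s-1\}$ or $\{s+1,\dots,s+k\}$. The cone is generated by the indicator vectors of $\{s\}$ and of the arms in $[1,n]$.

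At a nonzero $\boldsymbol x\in\mathscr U$ with peak $s$, let $\hat\alpha$ minimize $f(\alpha\boldsymbol x)$. Let $U(\boldsymbol x)$ consist of the $\boldsymbol y\in\widetilde{\mathcal U}_s$ with $\|\boldsymbol y\|_1$ between $\|\boldsymbol x\|_1$ and $\hat\alpha\|\boldsymbol x\|_1$. U-FW moves toward a vertex of $U(\boldsymbol x)$ that attains
$$g(\boldsymbol x)=\max_{\boldsymbol y\in U(\boldsymbol x)}\nabla f(\boldsymbol x)^{\rm T}(\boldsymbol x-\boldsymbol y).$$
A *stationary point* is a nonzero $\boldsymbol x\in\mathscr U$ with $g(\boldsymbol x)=0$ for some choice of its peak index.

### 2.2. Properties of the Stationary Points

Extend $\boldsymbol z$ to an i.i.d. sequence on $\mathbb Z$, and define
$$M_s(\mu)=\max_{k\ge0}\sum_{i=1}^k(z_{s-i}-\mu)+\max_{k\ge0}\sum_{i=1}^k(z_{s+i}-\mu).$$
Write $M_s^W$ when the arms are confined to an interval $W$. Call $s$ *stable* if $z_s$ is positive and exceeds the average of $\boldsymbol z$ over every arm in $[1,n]$. Let $\boldsymbol x^{[s]}$ be the projection of $\boldsymbol z$ onto $\widetilde{\mathcal U}_s$, and let $G_s=G(\boldsymbol x^{[s]})=\|\boldsymbol x^{[s]}\|_2^2$.

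**Proposition 1.** *We have*
$$G_s=(z_s)_+^2+2\int_0^\infty M_s^{[1,n]}(\mu)\,d\mu. \tag{1}$$
*Almost surely, the stationary points are exactly the vectors $\boldsymbol x^{[s]}$ with $s$ stable. They are distinct strict local minima of $\mathscr P$, and they include every nonzero global minimizer.*

*Proof.* For $\boldsymbol x\ge0$, we have $G(\boldsymbol x)=2\int_0^\infty\sum_{i:x_i>\mu}(z_i-\mu)\,d\mu$. On each side of $s$, the level sets of a vector in $\widetilde{\mathcal U}_s$ are nested arms. The shortest maximizing arms shrink as $\mu$ grows, so all levels can be maximized at once. This proves (1). It also shows that $x^{[s]}_s=(z_s)_+$, and that the largest other entry is the positive part of the largest arm average.

If $\hat\alpha\ne1$, a small rescaling of $\boldsymbol x$ shows that $g(\boldsymbol x)>0$. If $\hat\alpha=1$, then $\nabla f(\boldsymbol x)^{\rm T}\boldsymbol x=0$ and $U(\boldsymbol x)$ is a base of the cone. In that case $g(\boldsymbol x)=0$ is the optimality condition for $\boldsymbol x=\boldsymbol x^{[s]}$. Apart from ties of probability zero, $\boldsymbol x^{[s]}$ is nonzero with peak $s$ exactly when $s$ is stable. The peak is then strict, so all nearby unimodal vectors lie in $\mathcal U_s$.

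Finally, rescaling a vector of $\mathcal U_s$, or adding to it a positive multiple of one generator of $\widetilde{\mathcal U}_s$, preserves unimodality. A global minimizer therefore satisfies the same optimality condition. □

### 2.3. Decomposition of the Gain over Scales

Set $\mu_0=\infty$ and $\mu_u=e^{-u/2}$ for integers $u\ge1$. The gain collected between scales $u\le v$ is
$$X_s(u,v)=2\int_{\mu_v}^{\mu_u}M_s(\mu)\,d\mu .$$
For a finite interval $B$, define $M_B$ and $X_B$ in the same way, using arms that start just outside the two ends of $B$. Then $X_B$ has the law of $X_s$ and is independent of $\boldsymbol z_B$.

Let $\Omega_B$ be the largest absolute sum of $\boldsymbol z$ over a subinterval of $B$. The maximal inequality gives $\mathbb P(\Omega_B>y\sqrt{|B|})\le2e^{-y^2/8}$.

**Proposition 2.** *Let $u\ge1$.*

*(i) If $s\in B$ and $u\le w\le v$, then*
$$X_s(w,v)-X_B(w,v)\le2\mu_uM_s^B(0),\qquad |X_s(w,v)-X_B(w,v)|\le\Delta:=4\mu_u\Omega_B+\mu_u^2|B|.$$

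*(ii) An arm of $s$ with average at least $\mu_u$ has length less than $7e^uX_s(u,u+1)$.*

*(iii) Let $R\ge e^u$ be an integer. Let $\mathcal L_s$ be the event that all arms of $s$ of length at least $R$ have average below $\mu_{u+1}$. Suppose $\mathcal F$ is an event determined by $(M_s(\mu))_{\mu\ge\mu_u}$. Then there is an event $\widehat{\mathcal F}\supseteq\mathcal F\cap\mathcal L_s$, determined by $\{z_i:0<|i-s|\le R\}$, with $\mathbb P(\widehat{\mathcal F})\le4\mathbb P(\mathcal F)$.*

*Proof.* For (i), split each arm at the end of $B$ to get
$$M_s(\mu)\le M_B(\mu)+M_s^B(0),\qquad M_B(\mu)\le M_s(\mu)+2\Omega_B+\mu|B|.$$
Integrate, and use $M_s^B(0)\le2\Omega_B$.

For (ii), an arm of length $k$ gives $M_s(\mu)\ge k(\mu_u-\mu)$. Hence $X_s(u,u+1)\ge ke^{-u}(1-e^{-1/2})^2>ke^{-u}/7$.

For (iii), put $W=[s-R,s+R]$. Let $\widehat{\mathcal F}$ require that $M_s^W$ satisfy the condition defining $\mathcal F$, and that both arms of length $R$ have average below $\mu_{u+1}$. This event contains $\mathcal F\cap\mathcal L_s$.

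A Gaussian walk with unit variance and drift $-\mu_u$ ever exceeds $y$ with probability at most $e^{-2\mu_uy}$. For $y=R(\mu_u-\mu_{u+1})$ this is below $1/2$. So, with probability at least $1/4$ and independently of $\boldsymbol z_W$, neither walk starting outside $W$ exceeds $y$. Together with $\widehat{\mathcal F}$, this forces $M_s=M_s^W$ on $[\mu_u,\infty)$, and then $\mathcal F$ holds. □

We next describe the law of $X=X_s$. By [9, Theorem 9], the faces of the concave majorant of an infinite standard Gaussian walk form a Poisson process. Faces of length $\ell$ and increment $\zeta\sqrt\ell$, with $\zeta>0$, have intensity $\ell^{-1}\phi(\zeta)d\zeta$, where $\phi$ is the standard normal density. Pooling the two sides of $s$ doubles this intensity and gives
$$M_s(\mu)=\sum_{\text{faces}}\ell\,(\zeta/\sqrt\ell-\mu)_+.$$
With $\rho=\log\ell-2\log\zeta$ and $\psi(w)=(1-e^{-w/2})_+^2$, integration yields
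$$X(0,v)=\sum_{\text{faces}}\zeta^2\psi(v-\rho),\qquad v\ge1. \tag{2}$$
Note that $\psi(1)>1/7$ and $1-\psi(w)\le2e^{-w/2}$.

To make the process homogeneous, give each face a uniform mark $\tau\in(H_{\ell-1},H_\ell]$, where $H_\ell$ is the harmonic number. Add independent *dummy* points on $\tau\le0$ with intensity $2\phi(\zeta)d\zeta\,d\tau$, and put $r=\tau-2\log\zeta$.

The positions $r$ now form a unit-rate Poisson process on $\mathbb R$, with independent $\chi_1^2$ marks $\zeta^2$. Every face satisfies $r-1\le\rho\le r$, and the dummies are the points with $\zeta^2\le e^{-r}$. In particular, the dummies with $r>0$ and the faces with $r\le0$ have finite expected numbers.

Let $V(u,v)=\sum_{u<r\le v}\zeta^2$, summed over all points. From (2),
$$X(u,v)\le V(u,v+1)+J(u),\qquad J(u)=\sum_{\text{faces},\ r\le u}\zeta^2\big(1-\psi(u-r)\big), \tag{3}$$
where for $u=0$ the weight $1-\psi$ is replaced by $1$. The exponential formula for Poisson processes gives $\sup_u\mathbb Ee^{\vartheta J(u)}<\infty$ for every $\vartheta<1/2$.

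## 3. LANDSCAPE ANALYSIS

Fix $a\in(1,a_*]$ and a sufficiently large integer $L$. Positive constants $c,C$ depend only on $a$ and may change between lines. Put
$$t=a^{1/3},\qquad\theta=\tfrac12(1-t^{-2}),\qquad I=\theta a-t+1=1-\Sigma(a),\qquad\kappa_u=2+\min(u,L-u).$$
We treat two cases together.

| Case | $\bar a$ | $p(m)$ | $\beta_u$ |
|---|---|---|---|
| Bulk, $a<a_*$ | $a$ | $e^{-Im}/\sqrt{1+m}$ | $\kappa_u^{2/3}$ |
| Edge, $a=a_*$ | $a-\dfrac{9\log(1+L)}{2L}$ | $e^{-m}$ | $-\kappa_u^{1/20}$ |

At the edge, $\theta=1/3$ and $I=1$. Moreover, concavity gives $e^{\theta(a-\bar a)m}\le(1+m)^{3/2}$ for $m\le L$, with equality at $m=L$.

### 3.1. Tail Bounds for One Site

Consider a walk $S_k=V(v-k,v)-\bar ak$ for $k\le m\le L$. Since $\mathbb Ee^{\theta V(0,1)}=e^{t-1}$, exponential tilting defines a law $\mathbb Q$ with
$$d\mathbb P/d\mathbb Q=\exp\{-Im+\theta(a-\bar a)m-\theta S_m\}. \tag{4}$$
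Under $\mathbb Q$, the process $V$ is compound Poisson with mean $t^3=a$ per unit length. The steps are non-lattice and have an exponential moment. We use three known results.

The local limit theorem [14] gives
$$\sup_y\mathbb Q(S_m\in[y,y+1])\le Cm^{-1/2},\qquad \mathbb Q(S_L\in[-2,-1])\ge cL^{-1/2}. \tag{5}$$

Takács' ballot theorem [15] says that, given $S_L$, the inequalities $V(v-w,v)\le\bar aw$ hold for all real $w\in[0,L]$ with probability $(-S_L)_+/(\bar aL)$.

Finally, let $T_k$ be a centered walk with finite positive variance. Let $h$ be a curve with $|h(k)|\le Ak^\alpha$ and $|h(m)-h(k)|\le A(m-k)^\alpha$, where $A$ and $\alpha<1/2$ are fixed. By [12, Lemma 3.1], for $y,y'>0$,
$$\Pr\big(T_k\ge h(k)-y\ \ \forall k\le m,\ \ T_m-h(m)+y\in[y'-1,y']\big)\le C(1+y)(1+y')m^{-3/2}.$$
At the edge we have $(a-\bar a)k\le Ck^{1/20}$. Hence, for $K\ge1$,
$$\mathbb Q\big(S_k\le K+\min(k,m-k)^{1/20}\ \ \forall k\le m,\ \ S_m\in[y,y+1]\big)\le C(K+|y|)^2m^{-3/2}. \tag{6}$$

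**Proposition 3.** *Let $0\le u<v\le L$, $m=v-u$ and $h\in\mathbb R$.*

*(i) The probability that $X(u,v)\ge\bar am+h$ is at most $Cp(m)e^{-\theta h}$ in the bulk, and at most $C(1+m)p(m)e^{-\theta h}$ at the edge.*

*(ii) At the edge, for $K\ge1$, the probability that $X(u,v)\ge\bar am+h$ and*
$$X(v-k,v)\le\bar ak+K+\min(k,m-k)^{1/20}\qquad(0<k<m) \tag{7}$$
*is at most $C(K+|h|)^2p(m)e^{-\theta h}$.*

*Proof.* For $V(u,v)$ in place of $X(u,v)$, part (i) follows from (4) and (5) by summing over unit windows. Now use (3) and integrate over the independent variable $V(v,v+1)+J(u)$.

For (ii), part (i) lets us assume $m\ge4$. The absence of dummies with $r>0$ has positive probability and is independent of the faces. We may therefore intersect with this event at the cost of a constant factor.

A face with $w+1<r\le v-1$ contributes at least $\zeta^2\psi(v-r)\ge\zeta^2/7$ to $X(w,v)$. So (7) implies
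$$V(v-i-1,v-i)\le7X(v-i-2,v)\le C(K+i),\qquad 1\le i\le m-3.$$
For $k\le m-3$, it follows that
$$\begin{aligned}V(v-1-k,v-1)&\le X(v-k-2,v)+\sum_{i=1}^k2e^{-i/2}V(v-i-1,v-i)\\&\le\bar ak+CK+\min(k,m-3-k)^{1/20}.\end{aligned}$$
By (3), the walk $V(v-1-k,v-1)-\bar ak$ also ends at height at least $h-J'$ at time $m-3$. Here
$$J'=J(u)+V(u,u+2)+V(v-1,v+1)$$
is independent of the walk under $\mathbb P$. Given $J'$, equations (4) and (6) bound the probability of these walk conditions by $C(K+|h|+J')^2e^{-m-\theta h+\theta J'}$. Integrating over $J'$ proves (ii). □

### 3.2. Sites with Large Gain

Fix $\eta\ge2$, with $\eta=2$ at the edge, and put $q=\mathbb P(z_0>\eta)$. Let $A_s$ be the event that
$$\begin{aligned}
&\text{(A1)}\quad X_s(u,L)\le\bar a(L-u)+\beta_u+K&&(0\le u\le L),\\
&\text{(A2)}\quad X_s(0,L)\ge\bar aL-K,\\
&\text{(A3)}\quad X_s(u,u+1)\le K\log\kappa_u&&(0\le u<L),\\
&\text{(A4)}\quad M_s(2)=0\ \text{ and }\ z_s>\eta.
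\end{aligned}$$
None of the constants in the next two propositions depends on $\eta$.

**Proposition 4.** *There is a constant $K$ such that $cq\,p(L)\le\mathbb P(A_s)\le Cp(L)$.*

*Proof.* The upper bound follows from Proposition 3.

For the lower bound, take $S_k=V(L-k,L)-\bar ak$. Let $D$ be the event $S_L\in[-2,-1]$. At the edge, let $D$ also require $S_k\le0$ for all $k\le L$. By (5) and Takács' theorem, $\mathbb Q(D)\ge cL^{-b}$, where $b=1/2$ in the bulk and $b=3/2$ at the edge.

Suppose we condition on the first or last $k\le L/2+1$ steps, and that their sum is $w$. By (5) or (6), the conditional probability of $D$ is at most $C(1+|w|)^2L^{-b}$. Also $\mathbb E_{\mathbb Q}w^4\le Ck^2$. We use these facts to remove two exceptional events from $D$.

The first is that, for some $k$, the number of points in $(L-k,L-k+1]$ plus the sum of their marks exceeds $K_0\log\kappa_k$. Condition on the shorter end section that contains step $k$, and apply Cauchy-Schwarz. This event removes mass at most $CL^{-b}\sum_k\kappa_k^{1-cK_0}$.

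The second is that $S_k>K_0+\beta_k-\kappa_k^{1/20}$ for some $k$.

- In the bulk, on $D$, the shorter of the two sections on either side of $k$ must then have $|w|\ge c(K_0+\kappa_k^{2/3})$. By (5) and Bernstein's inequality, the total mass is at most $\epsilon(K_0)L^{-1/2}$, with $\epsilon(K_0)\to0$ as $K_0\to\infty$.
- At the edge, only indices with $2\kappa_k^{1/20}>K_0$ can occur, and $S_k$ lies in one of $O(\kappa_k^{1/20})$ unit windows below zero. Applying (6) on both sides of $k$ bounds the mass for this $k$ by $C\kappa_k^{1/4}k^{-3/2}(L-k)^{-3/2}\le C\kappa_k^{-5/4}L^{-3/2}$.

For a large constant $K_0$, the remainder $D'$ thus has $\mathbb Q(D')\ge cL^{-b}$. By (4), $\mathbb P(D')\ge cp(L)$.

Intersect $D'$ with three independent events: there is no face with $r\le0$, there is no point in $(L,L+1]$, and $z_s>\eta$. This costs a factor $cq$. Every face now has slope $e^{-\rho/2}<\sqrt e<2$, which gives (A4).

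The bounds on single steps give $J(u)\le C\log\kappa_u$. Hence (3) gives (A1) and (A3) for large $K$. They also bound by a constant both the total mark of the dummies in $(0,L]$ and the sum $\sum_{0<r\le L}\zeta^2(1-\psi(L-r))$. So (2) gives $X_s(0,L)\ge V(0,L)-C$, which implies (A2). □

Fix this $K$. The next estimate replaces the independence of different branches in a tree.

**Proposition 5.** *There is a constant $j_0$ such that, for integers $j_0\le j<L$ and sites with $e^j\le|s-s'|<e^{j+1}$,*
$$\mathbb P(A_s\cap A_{s'})\le q^2p(L)p(j)\exp\{\theta\beta_j+C\log^2\kappa_j\}.$$

*Proof.* Write $\kappa=\kappa_j$, and let $\lesssim$ hide factors $e^{C\log^2\kappa}$. Put $d=\lceil C_1\log\kappa\rceil$, $u=j-d$ and $R=\lfloor e^j/3\rfloor$. Choosing first $C_1$ and then $j_0$ large ensures that
$$1\le u\le j-2,\qquad R\ge7Ke^{u+1}\log(\kappa+d).$$
By (A3) and Proposition 2(ii), the events $\mathcal L_s$ and $\mathcal L_{s'}$ hold on $A_s\cap A_{s'}$. The windows of radius $R$ around $s$ and $s'$ are disjoint. The smallest interval $B$ containing both has $|B|\le4e^j$.

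*Fine scales.* On $A_s$, put $y=\lfloor X_s(0,u)-\bar au\rfloor$. By (A1) and (A2), $y\ge y_0:=\lfloor-\beta_u-2K\rfloor$, and $|y_0|\le C\kappa$. We also have $y\le C\kappa^2$, and at the edge
$$X_s(u-k,u)\le\bar ak+C\kappa^2\qquad(0<k<u). \tag{8}$$
Both bounds follow from (A3) if $j\le L/2$. If $j>L/2$, they follow from (A1), because $L-u\le\kappa+d$.

Let $\mathcal F_s(y)$ be the event $X_s(0,u)\ge\bar au+y$, together with (8) at the edge. Propositions 2(iii) and 3 give
$$\mathbb P(\widehat{\mathcal F}_s(y))\lesssim p(u)e^{-\theta y}. \tag{9}$$
On $A_s\cap A_{s'}$, the events $\widehat{\mathcal F}_s(y)$, $\widehat{\mathcal F}_{s'}(y_0)$, $\{z_s>\eta\}$ and $\{z_{s'}>\eta\}$ all hold. For fixed $y$, these four events are independent and are determined by $\boldsymbol z_B$. Call their intersection $\mathcal H_y$.

*Coarse scales.* By (A3), $X_s(u,j)\le C\log^2\kappa$ and $\mu_jM_s(\mu_j)\le C\log\kappa$. Since $M_s^B(0)\le M_s(\mu_j)+\mu_j|B|$, Proposition 2(i) and (A2) give
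$$X_B(j,L)\ge\bar a(L-j)-y-C\log^2\kappa. \tag{10}$$
At the edge, (A1) also gives
$$X_B(w,L)\le\bar a(L-w)+K+\Delta\qquad(j<w\le L), \tag{11}$$
where $\Delta=4\mu_j\Omega_B+\mu_j^2|B|$ has a uniform sub-Gaussian tail.

Given $\boldsymbol z_B$, the probability of these conditions is $\lesssim Z\,p(L-j)e^{\theta y}$. In the bulk, or when $j>L/2$, we take $Z=1$ and apply Proposition 3(i) to (10). At the edge with $j\le L/2$, we take $Z=(1+\Delta)^2$ and apply Proposition 3(ii) to (10) and (11).

*Combining the scales.* We claim that
$$\mathbb E[Z;\mathcal H_y]\lesssim q^2p(u)^2e^{-\theta(y+y_0)}.$$
This follows from (9) when $Z=1$, and also on $\{\Delta\le\kappa^2\}$. The remaining contribution is at most $Ce^{-c\kappa^4}$. It arises only when $q$ is a fixed constant and $u\le\kappa$, so it obeys the same bound because $y,y_0\le C\kappa^2$.

Summing over the $O(\kappa^2)$ values of $y$ gives
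$$\mathbb P(A_s\cap A_{s'})\lesssim q^2p(L-j)p(u)^2e^{-\theta y_0}.$$
Finally, $p(u)\lesssim p(j)$, $p(L-j)p(j)\le p(L)$ and $-y_0\le\beta_j+Cd$. □

Let $G_s^W$ denote (1) with an interval $W$ in place of $[1,n]$. Call $W$ *good* if it contains at least $cq\,e^Lp(L)$ sites $s$ with the following properties:

- $s$ is at distance at least $e^L$ from both ends of $W$;
- $z_s>\eta$, and all arms of $s$ in $W$ have average at most $2$;
- $G_s^W\ge\eta^2+\bar aL-3K$.

This event depends only on $\boldsymbol z_W$.

**Proposition 6.** *There are constants $c,C_2>0$, independent of $\eta$, such that an interval of $\lceil C_2e^L\rceil$ sites is good with probability at least $c$ for all $L\ge L_0(\eta)$.*

*Proof.* Let $N$ count the events $A_s$ among the $\lfloor e^L\rfloor$ central sites, and put $P=e^Lp(L)$. Propositions 4 and 5 give $\mathbb EN\ge cqP$ and
$$\mathbb EN^2\le CP+Cq^2P\sum_{j<L}e^jp(j)e^{\theta\beta_j+C\log^2\kappa_j}\le CP+Cq^2P^2.$$
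For the last inequality, at the edge the sum is bounded and $P=1$. In the bulk, the term with $j=L-i$ is at most $P\sqrt{1+i}\,e^{-\Sigma(a)i+C(2+i)^{2/3}}$, and $\Sigma(a)>0$.

In the bulk $P\to\infty$, while at the edge $q$ is fixed. Hence $\mathbb EN^2\le C(\mathbb EN)^2$ for $L\ge L_0(\eta)$. The Paley-Zygmund inequality gives $N\ge cqP$ with probability at least $c$.

On $A_s$, (A3) and Proposition 2(ii) confine all arms of average at least $\mu_{L-1}$ to $W$, provided $C_2$ is large. Therefore $G_s^W\ge z_s^2+X_s(0,L-1)\ge\eta^2+\bar aL-3K$. □

We will use the following consequence. Given $k\ge1$, take $L=\lfloor\log(n/(2C_2k))\rfloor$. Then $[1,n]$ contains $k$ disjoint intervals of the required size. If $L\ge L_0(\eta)$, independence gives
$$\mathbb P(\text{one of these intervals is good})\ge1-(1-c)^k. \tag{12}$$

### 3.3. Number and Quality of the Stationary Points

Let $N_n(y)$ be the number of stationary points with gain at least $y$, and let $\bar\Phi$ be the standard normal tail. For upper bounds we take $L=\lceil\log n\rceil$ and $\omega=4\mu_L\Omega_{[1,n]}$. The variable $\omega$ has a uniform sub-Gaussian tail, and (1) gives
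$$G_s\le(z_s)_+^2+X_s(0,L)+\omega. \tag{13}$$

**Theorem 1** (Number of Stationary Points)**.** *Let $\boldsymbol z\sim\mathcal N(0,\boldsymbol I_n)$.*

*(a) In probability,*
$$\frac{N_n(0)}n\to\pi_0=\int_0^\infty\phi(\mu)\exp\Big\{-2\sum_{\ell\ge1}\frac{\bar\Phi(\mu\sqrt\ell)}\ell\Big\}d\mu>0 .$$
*For each $\epsilon>0$, all but $o_{\mathbb P}(n)$ stationary points have gain in $(1\pm\epsilon)\log n$.*

*(b) For every fixed $a\in(1,a_*)$ and $\epsilon>0$, there is $A<\infty$ such that, for all large $n$,*
$$\mathbb P\Big(\frac1A\,\frac{n^{\Sigma(a)}}{\sqrt{\log n}}\le N_n(a\log n)\le A\,\frac{n^{\Sigma(a)}}{\sqrt{\log n}}\Big)\ge1-\epsilon .$$

*Proof.* (a) A site is stable on $\mathbb Z$ when $z_s$ exceeds the slope of every face. By the Poisson description, this has probability $\pi_0$. The probability that stability on $\mathbb Z$ and on $[1,n]$ differ tends to zero as the distance to the boundary grows. The limit then follows from the ergodic theorem.

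The projection of Gaussian noise onto the monotone cone in $\mathbb R^m$ has mean squared norm $H_m$ [6]. Imposing non-negativity takes its positive part, which halves this mean by symmetry. Thus $\mathbb EG_s=(H_{s-1}+H_{n-s}+1)/2$. Since $\sqrt{G_s}$ is 1-Lipschitz in $\boldsymbol z$, its variance is at most one. So $G_s/\log n\to1$ in probability, uniformly for $s/n$ in compact subsets of $(0,1)$. Markov's inequality proves the second claim.

(b) Apply Proposition 3(i) to (13), and integrate over $z_s$, which is independent of $X_s$. For every site,
$$\mathbb P(G_s\ge a\log n,\ \omega\le w)\le Ce^{\theta w}\,n^{\Sigma(a)-1}/\sqrt{\log n}. \tag{14}$$
Summing over $s$ and taking $w$ large gives the upper bound.

For the lower bound, fix $k$ with $(1-c)^k<\epsilon/4$ and take $L$ as in (12). Since $\log n-L$ is bounded, we can fix $\eta$ so that $\eta^2+aL-3K\ge a\log n$ for all $n$.

With probability at least $1-n^2\exp(-2e^L)$, no interval in $[1,n]$ of length at least $e^L$ has average above $2$. On this event, the sites counted in a good interval $W$ are stable in $[1,n]$. They also satisfy $G_s\ge G_s^W\ge a\log n$. Their number is at least a fixed multiple of $n^{\Sigma(a)}/\sqrt{\log n}$. □

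The exponent $\Sigma(a)$ vanishes at $a_*$. Extrapolating Theorem 1(b) to a count of one would suggest a correction of $-\frac32\log\log n$ to the best gain. The true correction is three times as large.

**Theorem 2** (The Best Stationary Points)**.** *Let $\boldsymbol z\sim\mathcal N(0,\boldsymbol I_n)$. There is an absolute constant $C$ such that, for $n\ge3$ and $w\ge0$,*
$$\mathbb P(|G^*-m_n|>w)\le Ce^{-w/4}.$$
*In particular, $\mathbb EG^*=3\sqrt3\log n-\frac92\log\log n+O(1)$. For each fixed $y\ge0$, the number $N_n(G^*-y)$ is bounded in probability.*

*Proof.* Use the edge parameters. Bounded $n$ can be absorbed into $C$, because $0\le G^*\le\|\boldsymbol z\|_2^2$.

*Upper tail.* Take $L=\lceil\log n\rceil$, so that $\bar aL=m_n+O(1)$. Let $\mathcal B_w$ be the event that
$$X_s(u,L)\le\bar a(L-u)+\kappa_u^{1/20}+w\qquad\text{for all }s\in[1,n],\ 1\le u\le L .$$
If it fails, let $u<L$ be the largest failing index, and put $m=L-u$. Partition $[1,n]$ into $O(e^m)$ intervals of size at most $2e^u$.

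We have $\kappa_{L-k}\le\kappa_u+\min(k,m-k)$ for $k\le m$. By Proposition 2(i), one interval $B$ of the partition therefore has $X_B$ in the event of Proposition 3(ii), with
$$K=1+\kappa_u^{1/20}+w+\Delta,\qquad h=\kappa_u^{1/20}+w-\Delta .$$
Condition on $\boldsymbol z_B$, integrate over the sub-Gaussian variable $\Delta$, and sum over $B$ and $u$. This gives
$$\mathbb P(\mathcal B_w^c)\le C\sum_u(w+\kappa_u^{1/20})^2e^{-(w+\kappa_u^{1/20})/3}\le Ce^{-w/4}.$$

Put $\mathcal G_w=\mathcal B_w\cap\{\omega\le w/8\}$, so that $\mathbb P(\mathcal G_w^c)\le Ce^{-w/4}$. For a fixed site $s$, keep only its own barrier and use (13). Proposition 3(ii) and integration over $z_s$ give
$$\mathbb P(\mathcal G_w,\ G_s\ge m_n+h)\le\frac Cn(1+w+|h|)^2e^{w/24-h/3}. \tag{15}$$
Since $G^*\le\max_sG_s$, summing (15) with $h=w$ proves the upper tail.

*Lower tail.* A site counted in a good interval $W$ is stable in $W$. Its fitted vector, extended by zeros, belongs to $\mathscr U$, so $G^*\ge G_s^W$. Thus (12) gives
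$$\mathbb P(G^*<m_n-a_*\log k-C)\le(1-c)^k .$$
This also holds when $L<L_0$, because the threshold is then non-positive for large $C$. Taking $k=\lfloor e^{(w-C)/a_*}\rfloor$ proves the lower tail.

*Near-optimal points.* Outside an event of probability $Ce^{-w/4}$, both $\mathcal G_w$ and $G^*\ge m_n-w$ hold. On their intersection, summing (15) with $h=-w-y$ bounds the expectation of $N_n(G^*-y)$ uniformly in $n$. □

## 4. APPLICATION IN RESTARTED RUNS

Consider $R$ runs of U-FW, each with at most $T\ge1$ iterations and with arbitrary step sizes in $[0,1]$. Assume that the starting peak indices are independent of $\boldsymbol z$. When an iterate has several largest entries, take as its peak the one nearest to the previous peak.

**Theorem 3** (Restart Budget)**.** *Let $\boldsymbol z\sim\mathcal N(0,\boldsymbol I_n)$, fix $a\in(1,a_*)$ and $y\ge0$, and put $b_n=n^{1-\Sigma(a)}\sqrt{\log n}$. Under the assumptions above, each of the following holds with probability tending to one.*

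*(a) If $RT=o(b_n)$, no iterate has gain at least $a\log n$.*

*(b) If $RT=o(n)$, no iterate has cost within $y$ of the global minimum.*

*(c) If $R/b_n\to\infty$ and the starting peaks are i.i.d. uniform, one of them is the peak of a stationary point with gain at least $a\log n$.*

*Proof.* A step from an iterate with peak $s$ stays in the convex cone $\widetilde{\mathcal U}_s$. The new iterate therefore has gain at most $G_s$, and it has a largest entry in $\{s-1,s,s+1\}$. So all gains are bounded by $\max_{s\in\mathcal S}G_s$, where $\mathcal S$ is the set of sites within distance $T$ of a starting peak. This set is independent of $\boldsymbol z$ and has size at most $3RT$.

For (a), sum (14) over $\mathcal S$, and let first $n$ and then $w$ tend to infinity. For (b), do the same with (15) at $h=-w-y$, and use the lower tail in Theorem 2.

For (c), given $\boldsymbol z$, all starts miss with probability at most $\exp\{-RN_n(a\log n)/n\}$. This tends to zero in probability by Theorem 1(b). □

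In case (c), exact minimization over $\mathcal U_s$ at that starting peak returns the stationary point. Thus $b_n$ is the exact order of the number of data-independent peaks that must be examined to reach gain $a\log n$. We do not claim that U-FW itself converges to this point, or that it attains the budget in (a).

## 5. CONCLUSIONS

For least squares with Gaussian noise and no signal, the stationary points of U-FW are strict local minima indexed by a positive fraction of the sites. Their number at each level $a\log n$, $1<a<3\sqrt3$, is determined up to constant factors in probability, and the best gain is determined up to a tight error. With data-independent starting peaks and nearest-peak tie-breaking, a sublinear total number of iterations leaves U-FW an unbounded distance from the optimal cost, in probability. The limiting law of $G^*-m_n$, and the corresponding count when all factors of the tensor vary, are not treated here.
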